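\documentclass[prl,onecolumn,amssymb]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\cin}{c_\mathrm{in}}
\newcommand{\cout}{c_\mathrm{out}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A short proof of the detectability transition in sparse networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary, self-contained proof of the detectability transition
that Decelle, Krzakala, Moore and Zdeborov\'a predicted for the sparse
stochastic block model. For any number $q$ of groups, if
$|\cin-\cout|>q\sqrt c$, then $O(N\log N)$ operations suffice to find, with
high probability, an assignment correlated with the planted one. The idea is
to interrupt linearized Belief Propagation at short intervals with one step
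along edges that have not been used before. The analysis then needs only three
sums over short walks and Chebyshev's inequality. For two groups, one second
moment calculation shows that detection is impossible whenever the inequality
fails, including at the critical point.
\end{abstract}

\maketitle

A sparse network can be built from communities and yet reveal nothing about
them. Using the cavity method, Decelle, Krzakala, Moore and
Zdeborov\'a~\cite{DKMZ} predicted that the stochastic block model has such an
\emph{undetectable} phase, and that detection is \emph{easy} once
$|\cin-\cout|>q\sqrt c$. For two groups the two phases meet at this threshold.
For more groups they can be separated by a region where detection is possible
but appears to be hard.

These predictions have since been proved. Mossel, Neeman and Sly~\cite{MNS15}
established the undetectable phase for $q=2$ by a reduction to reconstruction
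on trees. The easy phase is the more difficult part. It was established for
$q=2$ in~\cite{Mas14,MNS18,BLM18}, and for all $q$, in time $O(N\log N)$, by
Abbe and Sandon~\cite{AS18}. Those proofs either bound an operator norm by the
trace method, or follow non-backtracking walks well beyond the scale on which
the network is a tree. The simplest earlier proof we know is due to Hopkins and
Steurer~\cite{HS17}. It combines a variance bound for long self-avoiding walks
with color coding and a convex program, and it pays for its simplicity with a
large polynomial running time. A recent proof via the Bethe Hessian~\cite{DM26}
uses Green's functions on the limiting tree and a separate count of outlying
eigenvalues.

In this Letter we need none of these tools. We set aside a vanishing fraction
of the edges, in small batches, and alternate between multiplying by a matrix
$M$ that counts short walks and multiplying by the adjacency matrix of a new
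batch. The noise from a new batch is independent of the past and spread evenly
over the nodes, so it cannot line up with the few directions in which $M$ is
abnormally large. Its growth is therefore governed by the \emph{Frobenius} norm
of $M$ rather than by its spectrum, and the Frobenius norm is just a count of
short paths. This yields the full conclusion: all $q$, both signs of
$\cin-\cout$, high probability, and time $O(N\log N)$.

Several ingredients are borrowed. Splitting the edges is a standard device in
this subject~\cite{Abbe18}. Power iteration with new samples at each step is
analyzed in~\cite{HP14}, and Feldman, Perkins and Vempala~\cite{FPV15} applied
it to block models, with a logarithmic loss in the density. The link between
non-backtracking walks and Belief Propagation (BP) comes from~\cite{KMM13}, our
sum over trees is the classical one of Kesten and Stigum~\cite{KS66}, and the
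final randomized rounding is standard. What we believe is new is to interleave
the batches with one fixed matrix $M$, which reaches the exact threshold at
bounded degree. Below the threshold we use the two moment arguments of Banks,
Moore, Neeman and Netrapalli~\cite{BMNN16}. Our only addition there is that the
second moment argument also works at the critical point of two groups, so
that reconstruction on trees is not needed.

\paragraph*{Stochastic block models.}
Fix $q\ge2$ and $\cin,\cout\ge0$, not both zero. The $N$ nodes receive
independent uniform labels $t_i\in\{1,\dots,q\}$. Given the labels, each pair
$i<j$ is independently an edge of $G$ with probability $c_{t_it_j}/N$, where
$c_{aa}=\cin$ and $c_{ab}=\cout$ for $a\ne b$. Put
\[
c=\frac{\cin+(q-1)\cout}{q},\qquad \mu=\frac{\cin-\cout}{q},\qquad
\tau=\frac{\mu^2}{c},
\]
so that $|\cin-\cout|>q\sqrt c$ reads $\tau>1$. As in~\cite{DKMZ}, an estimate
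$\hat t$, computed from $G$ and possibly from independent random numbers, is
scored by its overlap
\[
Q=\max_{\pi\in S_q}
\frac{N^{-1}\sum_i\delta_{t_i,\pi(\hat t_i)}-1/q}{1-1/q}\,.
\]
We write ``w.h.p.'' for ``with probability tending to $1$ as $N\to\infty$.''
Implicit constants may depend on $q,\cin,\cout$, and $N$ is always taken large.
Running times count operations on real numbers.

\medskip\noindent
\textbf{Theorem.} {\itshape
(a) If $q=2$ and $\tau\le1$, or if $q\geq 3$ and $\tau<(q-1)^{-2}$, then every
estimate has $\E\,Q^2\to0$.

(b) If $q\ge2$ and $\tau>1$, there is an algorithm that w.h.p.\ runs in time
$O(N\log N)$ and achieves $Q\ge(1-1/\tau)/(81q^3)$. If only $q$ is known, the
same overlap and consistent estimates of $\cin$ and $\cout$ are obtained in
time $O(N\log^{3/2}N)$.

(c) For every $q\ge5$ there are parameters with $\tau<1$ for which exhaustive
search w.h.p.\ achieves an overlap bounded away from zero.}
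\medskip

The arguments of~\cite{DKMZ} are heuristic, and parts (a) and (b) are the
rigorous form of its central claim. We include the known proof of (c) so that
all three regimes are covered. We do not prove the further predictions that the
regime in (c) is computationally hard or that nonlinear BP attains the optimal
overlap, and we take $q$ as given. For $q\ge3$ the bound in (a) is not sharp;
see~\cite{BMNN16,MSS22,OAI26} for stronger results.

It is convenient to represent labels by the corners of a simplex. Choose
$u_1,\dots,u_q\in\mathbb{R}^{q-1}$ with $\ip{u_a}{u_b}=q\delta_{ab}-1$, and let
$y_i=u_{t_i}$. Then $\E\,y_i=0$, $\E\,y_iy_i^T=I$, and
$c_{t_it_j}=c+\mu\ip{y_i}{y_j}\le qc$. Averaging over a single label $t_j$,
$j\neq i$, gives
\be
\E_{t_j}\,c_{t_it_j}=c,\qquad \E_{t_j}\,c_{t_it_j}\,y_j=\mu\,y_i\,.
\label{leaf}
\ee
Let $U$ be the $N\times(q-1)$ matrix with rows $y_i^T/\sqrt N$. Throughout,
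$\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a
matrix. In particular $\|U\|^2=q-1$.

\paragraph*{Bayesian inference in the undetectable phase.}
To prove (a), we first bound the overlap in terms of the posterior correlation
$m(G)=\E[\ip{y_1}{y_2}\mid G]$. Let $\hat y_i=u_{\pi(\hat t_i)}$, where $\pi$
attains the maximum in $Q$. The matrix $Z=\sum_i y_i\hat y_i^T$ has trace
$(q-1)NQ$, and $(\mathrm{tr}\,Z)^2\le(q-1)\|Z\|^2$. Hence
\[
(q-1)N^2Q^2\le\sum_{i,j}\ip{y_i}{y_j}\ip{\hat y_i}{\hat y_j}\,.
\]
The factor $\ip{\hat y_i}{\hat y_j}$ does not depend on $\pi$ and has absolute
value at most $q-1$. Conditioning on $G$ and using the symmetry between nodes,
we get $\E\,Q^2\le(q-1)/N+\E|m|$. It remains to show that $\E|m|\to0$.

Let $P_0$ be the law of the Erd\H{o}s--R\'enyi graph with edge probability
$c/N$, and let $\Lambda_t=P(G\mid t)/P_0(G)$. By Bayes' rule,
$\E|m|=\E_0\big|\E_t\ip{y_1}{y_2}\Lambda_t\big|$. Take an independent copy $t'$
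of the labels and put $\xi_i=y_i\otimes y_i'$. These vectors are independent
and centered, with norm $q-1$. Summing over the two states of each pair of
nodes gives
\[
\E_0\,\Lambda_t\Lambda_{t'}
=\prod_{i<j}\Big(1+\frac{\tau}{N-c}\ip{\xi_i}{\xi_j}\Big),
\]
where each factor is nonnegative. By Cauchy--Schwarz,
$(\E|m|)^2\le\E_{t,t'}[\ip{\xi_1}{\xi_2}\,\E_0\Lambda_t\Lambda_{t'}]$. By
symmetry we may replace $\ip{\xi_1}{\xi_2}$ by its average over all pairs. Now
use $1+x\le e^x$ and $\sum_{i<j}\ip{\xi_i}{\xi_j}\le\|S\|^2/2$, where
$S=\sum_i\xi_i$. This gives
\be
(\E|m|)^2=O\Big(\E\big[\rho^2e^{\kappa N\rho^2/2}\big]\Big),\qquad
\rho=\frac{\|S\|}{(q-1)N}\in[0,1],\qquad \kappa=(q-1)^2\tau\,.
\label{CW}
\ee

Suppose that $\kappa<1$, and fix $\kappa'\in(\kappa,1)$. There is a fixed
finite set of unit vectors $v$ such that
$\max_v\ip vS\ge\sqrt{\kappa'}\,\|S\|$ for all $S$. Hoeffding's inequality for
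each $\ip vS$ gives $P(N\rho^2\ge\lambda)=O(e^{-\kappa'\lambda/2})$, so
\eqref{CW} is $O(1/N)$.

The remaining case is $q=2$ and $\kappa=1$, where $S$ is a sum of $N$ random
signs. The binomial law satisfies $P(S=Nx)\le e^{-NJ(x)}$, with
\[
J(x)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}\ge\frac{x^2}{2}+\frac{x^4}{12}\,,
\]
and for $|x|\le1/2$ Stirling's formula improves this bound by a factor
$O(N^{-1/2})$. So the expectation in \eqref{CW} is at most
\[
(N+1)e^{-N/192}+O(N^{-1/2})\sum_{x\in N^{-1}\mathbb{Z}}x^2e^{-Nx^4/12}
=O(N^{-1/4}),
\]
by comparing the sum with $N\int x^2e^{-Nx^4/12}dx=O(N^{1/4})$. This
proves~(a).

\paragraph*{Belief Propagation with fresh edges.}
We turn to (b), so let $\tau>1$. Since $|\mu|\le c$, this forces
$c\ge|\mu|>1$. Set
\[
L=\log N,\qquad \ell=2\lceil\sqrt L\,\rceil,\qquad \eta=L^{-2},\qquad
C=\sqrt{\frac{q\tau}{\tau-1}}\,,\qquad T_0=3qC.
\]
The algorithm may use any integer $K$ with $\ell/\log\tau\le K\le L$, and any
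cutoff $T\in[T_0/2,\,2T_0]$.
\begin{enumerate}
\item Independently for each edge of $G$, place it in exactly one of the graphs
$G_0,\dots,G_K$. Each of $G_1,\dots,G_K$ is chosen with probability $\eta$, and
$G_0$ with probability $\theta=1-K\eta\ge1-1/L$. Let $A_k$ be the adjacency
matrix of $G_k$.
\item Let $M_{ij}$ be the number of walks of length $\ell$ from $i$ to $j$ in
$G_0$ that are non-backtracking, meaning that no step reverses the previous
one. Let $\Pi=I-\one\one^T/N$, where $\one$ is the all-ones vector. Draw a
standard Gaussian vector $g\in\mathbb{R}^N$ and compute
\be
z_0=\Pi Mg,\qquad z_k=\Pi MA_kz_{k-1}\quad(1\le k\le K).
\label{alg}
\ee
\item Put $x=\sqrt N\,z_K/\|z_K\|$, and let $w_i$ be the point of $[-1,1]$
nearest to $x_i/T$. Independently for each node, output $\hat t_i=1$ with
probability $(1+w_i)/2$, and $\hat t_i=2$ otherwise.
\end{enumerate}

The symmetric matrix $M$ is never formed. To apply it to a vector $v$ we run
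linearized BP on $G_0$,
\[
\psi_1^{j\to i}=v_j,\qquad
\psi_{h+1}^{j\to i}=\sum_{j'\in\partial j\setminus i}\psi_h^{j'\to j},\qquad
(Mv)_i=\sum_{j\in\partial i}\psi_\ell^{j\to i},
\]
where $\partial j$ is the neighborhood of $j$. Each outgoing message is the sum
of all incoming messages minus one of them. As $G$ has $cN/2+o(N)$ edges
w.h.p., a sweep costs $O(N)$ and the whole algorithm costs $O(NK\ell)$. For
$K=\lceil\ell/\log\tau\rceil$ this is $O(N\log N)$.

Informally, one round of \eqref{alg} multiplies the signal by
$\eta\mu^{\ell+1}$ and the noise by about $(\eta c^{\ell+1})^{1/2}$. The square
of the ratio is $\eta\tau^{\ell+1}$. This is large when $\tau>1$, so the $\ell$
steps in $G_0$ more than pay for the one step in the very sparse graph $G_k$.

In the proof \emph{we may assume that $G_0,\dots,G_K$ are independent given the
labels.} Indeed, fix the labels and a pair of nodes with edge probability $p$,
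and put $p_0=\theta p$ and $p_k=\eta p$ for $k\ge1$. In step~1 the pair lies in
$G_k$ alone with probability $p_k$, and in no graph with probability $1-p$. If
instead it joins each $G_k$ independently with probability $p_k$, these
probabilities are at least $p_k(1-\sum_{l\ne k}p_l)$ and $1-p$. The total
variation distance between the two laws is therefore at most
$\sum_{k\ne l}p_kp_l\le p^2-p_0^2\le2p^2/L$. Summed over all pairs of nodes,
this is at most $(qc)^2/L\to0$.

\paragraph*{Counting short walks.}
All we need to know about $G_0$ is that, w.h.p.,
\be
\|M\|^2\le2Nc^\ell,\qquad U^TMU=\mu^\ell\big(I+o(1)\big),\qquad
\|MU\|^2\le\Big(\frac{(q-1)\tau}{\tau-1}+o(1)\Big)\mu^{2\ell}.
\label{walks}
\ee
To prove this, note that $\|M\|^2$, each entry of $NU^TMU$, and $N\|MU\|^2$ all
have the form
\[
F=\sum_\gamma f_\gamma\,1\{\gamma\subset G_0\},
\]
where $\gamma$ consists of non-backtracking walks of length $\ell$ in the
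complete graph. In the three cases, $\gamma$ and $f_\gamma$ are as follows:
\begin{itemize}
\item two walks with the same start and the same end, with $f_\gamma=1$;
\item one walk, from $i$ to $j$, with $f_\gamma$ an entry of $y_iy_j^T$;
\item two walks with the same start, ending at $j$ and $j'$, with
$f_\gamma=\ip{y_j}{y_{j'}}$.
\end{itemize}
In each case the union of the walks is connected and $|f_\gamma|\le q$.

A crude count shows that only trees matter. Classify tuples of at most four
walks by the pattern of coincidences among their at most $4\ell+4$ nodes. Since
$\ell=O(\sqrt{\log N})$, there are $\ell^{O(\ell)}=N^{o(1)}$ patterns. If the
union has $v$ nodes and $e$ edges, the pattern is realized by at most $N^v$
tuples, and each lies in $G_0$ with probability at most $(qc/N)^e$. The product
of these two bounds is $N^{v-e+o(1)}$. A connected graph has $v-e\le1$, with
equality only for a tree. Hence the $\gamma$ that are not trees contribute at
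most $N^{o(1)}$, in absolute value, to $\E F$.

The same count bounds the variance. If $\gamma$ and $\gamma'$ share no node,
their terms in $F$ are independent. Otherwise their union is connected, and if
it has $e$ edges their covariance is at most $2q^2(qc/N)^e$. So
$\mathrm{Var}\,F\le N^{1+o(1)}$. By Chebyshev's inequality, $F$ is w.h.p.\
within $o(N)$ of the expected contribution of the trees.

In a tree, a non-backtracking walk is the unique path between its ends, and we
can average over the labels one leaf at a time using \eqref{leaf}. In the first
case the two walks coincide, and the contribution is at most
$N^{\ell+1}(c/N)^\ell=Nc^\ell$. In the second case it is
\[
N(N-1)\cdots(N-\ell)\,(\theta\mu/N)^\ell\,I=(1+o(1))N\mu^\ell I,
\]
because $\theta^\ell\to1$. In the third case the walks agree for $\ell-h$
steps, for some $0\le h\le\ell$, and then split at a node $i$ into two branches
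of length $h$. The branches give
$\ip{\mu^hy_i}{\mu^hy_i}=(q-1)\mu^{2h}$ and the common stem gives $c^{\ell-h}$.
The contribution is thus at most
\[
N(q-1)\sum_{h=0}^{\ell}\mu^{2h}c^{\ell-h}
\le N(q-1)\,\mu^{2\ell}\,\frac{\tau}{\tau-1}\,.
\]
Since $c\ge|\mu|>1$, the errors $o(N)$ are negligible, and \eqref{walks}
follows.

We restate this for the matrix $B=\mu^{-\ell}\Pi M$. W.h.p.,
\be
\|B\|\le\sqrt{2N}\,\tau^{-\ell/2},\qquad \|BU\|\le C,\qquad
\|U^TB\|\le C,\qquad U^TBU=I+o(1).
\label{B}
\ee
The first two bounds hold because $\Pi$ is an orthogonal projection. For the
other two, $\E\|U^T\one\|^2=q-1$, so w.h.p.\ $\|U^T\one\|\le L$. Then $U^TB$
differs from $\mu^{-\ell}U^TM$ by a matrix of norm at most
$|\mu|^{-\ell}\,\|U^T\one\|\,\|M\|/\sqrt N\le\sqrt2\,L\tau^{-\ell/2}=o(1)$.

\paragraph*{The easy phase.}
We now follow the iteration. For $k\ge1$ define the noise $\Delta_k$ by
\[
A_k=\eta\Big(\frac cN\one\one^T+\mu\,UU^T+\mu\,\Delta_k\Big).
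\]
Rescale the iterates as $x_k=\mu^{-\ell}(\eta\mu^{\ell+1})^{-k}z_k$, and call
$s_k=U^Tx_k$ the signal. Every $x_k$ is orthogonal to $\one$, so \eqref{alg}
becomes
\be
x_0=Bg,\qquad x_k=BUs_{k-1}+B\Delta_kx_{k-1}\,.
\label{rec}
\ee

Here is where the fresh edges are used. Condition on the labels, on $g$, and on
$G_0,\dots,G_{k-1}$. This fixes $B$, $U$ and $x_{k-1}$. The entries of the
symmetric matrix $\Delta_k$ above the diagonal are still independent and
centered, with variance at most $(\eta qc/N)/(\eta\mu)^2\le qL^2/N$. Its
diagonal entries equal $-\cin/(\mu N)$. So for any fixed vectors $d$ and $v$,
\[
\E\,(d^T\Delta_kv)^2\le\frac{qL^2}{N}\sum_{i<j}(d_iv_j+d_jv_i)^2
+O(N^{-2})\ip dv^2\le\frac{3qL^2}{N}\|d\|^2\|v\|^2 .
\]
Summing over the rows $d^T$ of a fixed matrix $D$, we get
\be
\E\,\|D\Delta_kv\|^2\le\frac{3qL^2}{N}\,\|D\|^2\|v\|^2 .
\label{fresh}
\ee
By Markov's inequality, $\|D\Delta_kv\|\le L^2\|D\|\,\|v\|/\sqrt N$ except with
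probability at most $3q/L^2$. Apply this to $v=x_{k-1}$, with $D=B$ and with
$D=U^TB$, and take a union bound over the $K\le L$ rounds. Together with
\eqref{B} and \eqref{rec}, this shows that w.h.p., for all $1\le k\le K$,
\be
\|x_k-BUs_{k-1}\|\le\varepsilon\|x_{k-1}\|,\qquad
\|s_k-U^TBUs_{k-1}\|\le\frac{CL^2}{\sqrt N}\|x_{k-1}\|,
\label{step}
\ee
where $\varepsilon=2L^2\tau^{-\ell/2}$. Note that $L^2\varepsilon\to0$ and
$\varepsilon\sqrt N\to\infty$.

We track the ratio $r_k=\|x_k\|/\|s_k\|$. At the start,
$\E_g\|x_0\|^2=\|B\|^2$, so w.h.p.\
$\|x_0\|\le L\|B\|\le\varepsilon\sqrt N/L$. Given $B$ and $U$, the first
coordinate of $s_0=U^TBg$ is Gaussian, and its standard deviation is the norm
of the first row of $U^TB$. This norm is at least $1/\sqrt q$, since
$U^TBU=I+o(1)$ and $\|U\|^2=q-1$. So w.h.p.\ $\|s_0\|\ge1/L$, and hence
$r_0\le\varepsilon\sqrt N$.

The rest of the iteration is deterministic. If
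$r_{k-1}\le\varepsilon\sqrt N$, the second bound in \eqref{step} gives,
uniformly in $k$,
\be
\|s_k-s_{k-1}\|\le\big(o(1)+CL^2\varepsilon\big)\|s_{k-1}\|=o(\|s_{k-1}\|).
\label{stable}
\ee
In particular $\|s_k\|\ge\|s_{k-1}\|/2$. The first bound in \eqref{step} gives
$\|x_k\|\le C\|s_{k-1}\|+\varepsilon\|x_{k-1}\|$, and therefore
\[
r_k\le2C+2\varepsilon\,r_{k-1}\,.
\]
The right side is again at most $\varepsilon\sqrt N$, so by induction these
inequalities hold in every round. Thus
$r_k\le2C/(1-2\varepsilon)+(2\varepsilon)^k\sqrt N$. Now
$2\varepsilon\le\tau^{-\ell/3}$ and $K\ell\log\tau\ge\ell^2\ge4L$, so
$(2\varepsilon)^{K-2}\le N^{-4/3+o(1)}$. We conclude that w.h.p.
\be
\|x_k\|\le3C\,\|s_k\|\qquad\text{for }K-2\le k\le K.
\label{corr}
\ee

It remains to turn this correlation into an overlap. The vector $x$ of step~3
is a multiple of $x_K$ with $\|x\|^2=N$, and from here on $x_i$ denotes its
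$i$th coordinate. Let $X_a$ and $W_a$ be the sums of $x_i$ and of $w_i$ over
the $N_a$ nodes of group $a$. Since $\sum_aX_a=0$, \eqref{corr} gives
\[
\frac qN\sum_aX_a^2=\|U^Tx\|^2\ge\frac{N}{9C^2}\,.
\]
So some $|X_a|$ is at least $N/T_0$, and there are groups $a\ne b$ with
$X_a-X_b\ge N/T_0$. Clipping changes little, because
\[
\sum_i|x_i-Tw_i|=\sum_i\max(|x_i|-T,0)\le\sum_i\frac{x_i^2}{4T}
\le\frac{N}{2T_0}\,.
\]
Hence $W_a-W_b\ge N/(2T_0T)\ge N/(4T_0^2)$. Match the output labels $1,2$ with
the groups $a,b$. Over the coin tosses of step~3, the number of correctly
labeled nodes has mean $(N_a+N_b)/2+(W_a-W_b)/2$ and variance at most $N$. All
groups have size $N/q+o(N)$ w.h.p., so this number is w.h.p.\ at least
$N/q+N/(8T_0^2)-o(N)$. Therefore
\[
Q\ge\frac{1}{9T_0^2}=\frac{1-1/\tau}{81q^3}\,,
\]
which is the first claim of (b).

\paragraph*{Learning the parameters.}
With $K=\lfloor L\rfloor$, steps 1 and 2 use none of the parameters and take
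time $O(N\log^{3/2}N)$. By \eqref{step}, \eqref{stable} and \eqref{corr}, the
iterates $x_K$ and $x_{K-1}$ are both within $o(\|s_{K-1}\|)$ of $BUs_{K-1}$.
Since $\|s_{K-1}\|\le\sqrt q\,\|x_{K-1}\|$, we get
$\|x_K-x_{K-1}\|=o(\|x_{K-1}\|)$. Undoing the rescaling, w.h.p.
\[
\frac{\ip{z_K}{z_{K-1}}}{\eta\,\|z_{K-1}\|^2}=(1+o(1))\,\mu^{\ell+1}.
\]
As $\ell+1$ is odd, the real $(\ell+1)$th root of the left side converges in
probability to $\mu$, with the correct sign. The average degree of $G$
converges to $c$. This gives consistent estimates of $\cin=c+(q-1)\mu$, of
$\cout=c-\mu$, and of $T_0$. The last of these lies in $[T_0/2,2T_0]$ w.h.p.,
so it can serve as $T$ in step~3. This completes the proof of (b).

\paragraph*{Planted colorings.}
For (c) we use the first moment argument of~\cite{BMNN16}; see
also~\cite{AS18}. Take $\cin=0$, so that $\tau=c/(q-1)^2$, and choose $c$ with
\be
\frac{2\log q}{-\log(1-1/q)}<c<(q-1)^2 .
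\label{window}
\ee
This is possible for all $q\ge5$: the left side is below $14.5$ for $q=5$, and
below $2q\log q<(q-1)^2$ for $q\ge6$. The search returns any proper
$q$-coloring of $G$. One exists, namely $t$.

Condition on the labels and on the number of edges. We may assume that the
groups have size $N/q+o(N)$ and that there are $cN/2+o(N)$ edges. The edge set
is then a uniformly random subset, of the given size, of the pairs with
$t_i\ne t_j$. Fix a small $\delta>0$ and an assignment $\hat t$ with
$Q\le\delta$. Let $\alpha_{ab}$ be the fraction of nodes with $t_i=a$ and
$\hat t_i=b$, and let $\beta_b=\sum_a\alpha_{ab}$.

The sums $\sum_a\alpha_{a\pi(a)}$ are at most $1/q+\delta$ and their average
over $\pi$ is $1/q$, so they all equal $1/q+O(\delta)$. Comparing permutations
that differ by a transposition gives
$\alpha_{ab}+\alpha_{a'b'}-\alpha_{ab'}-\alpha_{a'b}=O(\delta)$. Averaging over
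$a'$ and $b'$ then gives $\alpha_{ab}=\beta_b/q+O(\delta)$. So among the pairs
with $t_i\ne t_j$, the fraction with $\hat t_i=\hat t_j$ is
$\sum_b\beta_b^2+O(\delta)\ge1/q-O(\delta)$. If $\hat t$ is proper, none of
these is an edge. The expected number of proper colorings with $Q\le\delta$ is
therefore at most
\[
q^N\big(1-1/q+O(\delta)\big)^{cN/2+o(N)} .
\]
By \eqref{window} this tends to zero when $\delta$ is small enough, which
proves (c).

\paragraph*{Conclusion.}
The detectability threshold can be reached without bounding any eigenvalue and
without analyzing any walk longer than $O(\sqrt{\log N})$. The short-walk
estimates \eqref{walks} are the usual calculation on a tree, and the condition
$|\cin-\cout|>q\sqrt c$ says that in this calculation the signal outgrows the
noise. The passage from a tree to the whole network, which is the difficult
step in earlier proofs, is reduced to the variance bound \eqref{fresh}, at the
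cost of setting aside a vanishing fraction of the edges.

\begin{thebibliography}{99}

\bibitem{DKMZ} A. Decelle, F. Krzakala, C. Moore, and L. Zdeborov\'a,
\emph{Phase transition in the detection of modules in sparse networks},
arXiv:1102.1182; Phys. Rev. Lett. \textbf{107}, 065701 (2011).

\bibitem{MNS15} E. Mossel, J. Neeman, and A. Sly, \emph{Reconstruction and
estimation in the planted partition model}, Probab. Theory Relat. Fields
\textbf{162}, 431 (2015); arXiv:1202.1499.

\bibitem{Mas14} L. Massouli\'e, \emph{Community detection thresholds and the
weak Ramanujan property}, Proc. STOC (2014); arXiv:1311.3085.

\bibitem{MNS18} E. Mossel, J. Neeman, and A. Sly, \emph{A proof of the block
model threshold conjecture}, Combinatorica \textbf{38}, 665 (2018);
arXiv:1311.4115.

\bibitem{BLM18} C. Bordenave, M. Lelarge, and L. Massouli\'e,
\emph{Nonbacktracking spectrum of random graphs: community detection and
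nonregular Ramanujan graphs}, Ann. Probab. \textbf{46}, 1 (2018).

\bibitem{AS18} E. Abbe and C. Sandon, \emph{Proof of the achievability
conjectures for the general stochastic block model}, Comm. Pure Appl. Math.
\textbf{71}, 1334 (2018).

\bibitem{HS17} S. B. Hopkins and D. Steurer, \emph{Bayesian estimation from few
samples: community detection and related problems}, Proc. FOCS (2017);
arXiv:1710.00264.

\bibitem{DM26} D. Dong and T. McKenzie, \emph{Bethe Hessian recovery through
the Kesten--Stigum regime}, arXiv:2610.41802 (2026).

\bibitem{Abbe18} E. Abbe, \emph{Community detection and stochastic block
models}, Found. Trends Commun. Inf. Theory \textbf{14}, 1 (2018);
arXiv:1703.10146.

\bibitem{HP14} M. Hardt and E. Price, \emph{The noisy power method: a meta
algorithm with applications}, Proc. NIPS (2014).

\bibitem{FPV15} V. Feldman, W. Perkins, and S. Vempala, \emph{Subsampled power
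iteration: a unified algorithm for block models and planted CSP's}, Proc. NIPS
(2015).

\bibitem{KMM13} F. Krzakala, C. Moore, E. Mossel, J. Neeman, A. Sly,
L. Zdeborov\'a, and P. Zhang, \emph{Spectral redemption in clustering sparse
networks}, Proc. Natl. Acad. Sci. USA \textbf{110}, 20935 (2013).

\bibitem{KS66} H. Kesten and B. P. Stigum, \emph{Additional limit theorems for
indecomposable multidimensional Galton--Watson processes}, Ann. Math. Statist.
\textbf{37}, 1463 (1966).

\bibitem{BMNN16} J. Banks, C. Moore, J. Neeman, and P. Netrapalli,
\emph{Information-theoretic thresholds for community detection in sparse
networks}, Proc. COLT (2016); arXiv:1607.01760.

\bibitem{MSS22} E. Mossel, A. Sly, and Y. Sohn, \emph{Exact phase transitions
for stochastic block models and reconstruction on trees}, arXiv:2212.03362.

\bibitem{OAI26} OpenAI, \emph{The exact reconstruction threshold for the
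three-state symmetric channel} and \emph{The reconstruction threshold for the
ferromagnetic four-state Potts model}, preprints, github.com/openai/math
(2026).

\end{thebibliography}

\end{document}
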